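# A Short Proof of the Adjustable Regret Solution to One-way Trading

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-way trading with a known number of periods and a known price interval has a closed-form solution under the adjustable regret criterion of Lan (2023). The original proof is a backward induction with derivatives and nested case distinctions. This paper gives a short proof of the whole result: the minimal worst-case regret and an optimal sale, for every positive control parameter, every period and every history. The upper bound is one application of the inequality of arithmetic and geometric means. The lower bound holds because, when prices follow a fair bet, every policy has the same expected revenue as selling equal amounts in all periods. The optimal sale is then read off from the value. No derivative is taken, and no optimization over prices is carried out.

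*Keywords:* robust optimization, adjustable regret, one-way trading, competitive ratio, martingale

## 1. Introduction.

In one-way trading, a divisible stock must be sold over finitely many periods at prices that are revealed one at a time and are known only to lie in an interval. El-Yaniv et al. (2001) find the optimal competitive ratio, and Wang et al. (2016) find the minimax absolute regret. Lan (2023) covers both by measuring regret against $\beta$ times the best revenue in hindsight. The main closed-form result of that paper, its Theorem 7, gives the value and an optimal sale at every history for every $\beta>0$. It is this theorem that is proved again here.

The proof in Lan (2023) solves the dynamic program one period at a time. It differentiates in the inventory, divides the price range into two branches with two cases each, and maximizes an auxiliary function by a second differentiation. A later version (Lan 2025) also treats the problem, but its proof was not examined, and the comparisons here refer to the 2023 text. The other analyses concern particular values of $\beta$. Wang et al. (2016) treat $\beta=1$. El-Yaniv et al. (2001) compute the ratio attainable on a given price sequence and then maximize it over sequences, handling the first price separately. Wang et al. (2025) recover that ratio, in a more general model, by a primal-dual analysis and Gronwall's inequality.

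The ingredients of the present proof have precedents. Selling just enough to withstand a collapse of the price is the threat-based idea of El-Yaniv et al. (2001), who also use the inequality of arithmetic and geometric means and geometric price paths. A product like the one in (8) below appears in the pseudo-cost function of Wang et al. (2025). Hedging a running maximum path by path is the method of Acciaio et al. (2013). The random prices in the lower bound form the extremal martingale for the prophet inequality of Hill and Kertz (1983), see also Dubins and Pitman (1980), and averaging over inputs is the principle of Yao (1977). None of these results is assumed in the proof.

The contribution is the way these ideas are combined, which saves work in three places. (1) The running maximum is started at the claimed value of the game. The first price and the history then need no separate treatment, and one inequality covers all price paths. (2) Every policy is compared with selling equal amounts, so the lower bound reduces to a geometric sum. (3) The value is found before the optimal policy, so the policy never has to be substituted into the recursion, which is the source of the nested cases in the original proof.

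Section 2 states the problem and rescales it. Section 3 gives the theorem, its proof and two corollaries, and Section 4 concludes.

## 2. Formulation.

Fix $\beta>0$, price bounds $m<M$, and a horizon $T\ge1$. One unit is to be sold. In period $t$ the trader sees a price $p_t\in[m,M]$ and then sells an amount $x_t$. The history $h_t$ lists the prices and sales before period $t$, and determines

$$q_t=1-\sum_{s<t}x_s,\qquad r_t=\sum_{s<t}p_sx_s,\qquad R_t=r_t+mq_t,\qquad \hat p_t=\max(m,p_1,\dots,p_{t-1}).$$

The feasible sales are $X_t(h_t)=[0,q_t]$ for $t<T$ and $X_T(h_T)=\{q_T\}$. The minimal worst-case regret is defined by

$$D_T(h_{T+1};\beta)=\beta\hat p_{T+1}-r_{T+1},\tag{1}$$

$$D_{t-1}(h_t;\beta)=\max_{p_t\in[m,M]}\ \min_{x_t\in X_t(h_t)}D_t(h_{t+1};\beta).\tag{2}$$

All extrema are attained: after writing each sale as a fraction of the current inventory, they are extrema of continuous functions over fixed compact intervals.

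A policy chooses each feasible sale as a function of what has been observed. Unroll (2) and replace every minimum by the choice of a policy. What remains is the worst-case regret of that policy. The replacement cannot decrease the expression, and it leaves the expression unchanged if the policy always chooses minimizers. Hence $D_{t-1}(h_t;\beta)$ is the minimum over policies of the maximum of (1) over price paths continuing $h_t$.

To remove the constants, fix $h_t$, let $n=T-t+1$ be the number of remaining periods, and put

$$u=\frac{q_t}{\beta},\qquad c=\frac{\hat p_t-m}{M-m},\qquad y_k=\frac{p_{t+k-1}-m}{M-m},\qquad z_k=\frac{x_{t+k-1}}{\beta}\qquad(k=1,\dots,n).$$

The prices $y_k$ and the past maximum $c$ lie in $[0,1]$, and the sales $z_k\ge0$ sum to $u$. The final regret (1) equals

$$\beta m-R_t+\beta(M-m)L,\qquad\text{where}\quad L=\max(c,y_1,\dots,y_n)-\sum_{k=1}^n y_kz_k.\tag{3}$$

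## 3. Analytic Solution.

For $j\ge1$ and $v,q\ge0$ define

$$f_j(v)=\max\Big(0,\,1-\frac vj\Big)^{j},\qquad P_j(q)=m+(M-m)f_j(q/\beta).$$

The function $f_j$ is convex, and the inverse of $P_j$ on $[0,\beta j]$ is

$$P_j^-(p)=\beta j\left(1-\Big(\frac{p-m}{M-m}\Big)^{1/j}\right),\qquad p\in[m,M].$$

**Theorem 1** (Lan 2023, Theorem 7). *For every $t=1,\dots,T$ and every history $h_t$,*

$$D_{t-1}(h_t;\beta)=\beta\max\big(\hat p_t,\,P_{1+T-t}(q_t)\big)-R_t.\tag{4}$$

*For every $p_t\in[m,M]$, the minimum in (2) is attained by selling $q_t-q_{t+1}^*$, where $q^*_{T+1}=0$ and*

$$q_{t+1}^*=\min\big(q_t,\,P^-_{T-t}(\hat p_{t+1})\big),\qquad t<T.\tag{5}$$

*These sales therefore form an optimal policy from every history.*

**Proof:** By (3), formula (4) says that the minimax value of $L$ is

$$w=\max\big(c,f_n(u)\big).\tag{6}$$

(i) *Some policy guarantees $L\le w$.* Let $H_0=w$ and $H_k=\max(H_{k-1},y_k)$, and sell

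$$z_k=1-H_{k-1}/H_k\in[0,1],\tag{7}$$

reading $0/0$ as $1$. A sale occurs only when $y_k=H_k>H_{k-1}$, so $y_kz_k=H_k-H_{k-1}$ for every $k$. The revenue is thus $H_n-w$. Since $H_n\ge\max(c,y_1,\dots,y_n)$, this gives $L\le w$.

The inventory suffices for these sales. Let $s=\sum_k z_k$. As $H_n\le1$, the inequality of arithmetic and geometric means gives

$$f_n(u)\le w=H_n\prod_{k=1}^n(1-z_k)\le\Big(1-\frac sn\Big)^n,\tag{8}$$

and taking $n$-th roots shows $s\le u$. The surplus $u-s$ is added to the last sale, which cannot increase $L$.

(ii) *No policy guarantees less than $w$.* The path of zero prices gives $L=c$. It remains to force $L\ge f_n(u)$ when $f_n(u)>0$, that is, when $a=1-u/n>0$. Let $y_1=a^{n-1}$, and let each later price be the previous one divided by $a$ with probability $a$, and zero otherwise. The possible paths are

$$(a^{n-1},a^{n-2},\dots,a^{n-i},0,\dots,0)\in[0,1]^n,\qquad 1\le i\le n.$$

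The prices form a martingale and $z_k$ is determined by $y_1,\dots,y_k$, so $E[y_kz_k]=E[y_nz_k]$. Summing over $k$ shows that every policy has the same expected revenue $uE[y_n]$. The policy that sells $u/n=1-a$ in each period earns, on every one of these paths,

$$(1-a)(a^{n-1}+\dots+a^{n-i})=a^{n-i}-a^n=\max_k y_k-a^n.$$

Hence every policy has $E[L]\ge a^n=f_n(u)$, and so $L\ge f_n(u)$ on some path. This proves (4) for all periods and histories.

(iii) *The sale given by (5) is a minimizer.* The last sale is forced, so let $j=T-t\ge1$. Let $y=y_1$ be the current rescaled price, and define $b\in[0,1]$ by $b^j=\max(c,y)$. If the trader keeps $v=q_{t+1}/\beta\in[0,u]$, then (4) for period $t+1$ reads

$$D_t(h_{t+1};\beta)=\beta m-R_t+\beta(M-m)\big(G(v)-yu\big),\qquad G(v)=\max\big(b^j,f_j(v)\big)+yv.$$

Put $v_0=j(1-b)=P_j^-(\hat p_{t+1})/\beta$, so that $G(v_0)=b^j+yv_0$. Clearly $G(v)\ge G(v_0)$ for $v\ge v_0$. The same holds for $v=v_0-d$ with $0\le d\le v_0$, because the binomial theorem gives

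$$f_j(v)=(b+d/j)^j\ge b^j+b^{j-1}d\ge b^j+yd.$$

Thus $v_0$ minimizes the convex function $G$ on $[0,\infty)$, and so $\min(u,v_0)$ minimizes it on $[0,u]$. This is (5). ∎

The policy (7) aims only at the guarantee $w$ and need not coincide with (5). Part (iii) supplies the stronger assertion of the theorem, that (5) is a best response to every price, including prices that are not worst-case.

**Corollary 1** (Lan 2023). *The value of the whole problem is the convex function*

$$D(\beta)=\beta(M-m)f_T(1/\beta)-(1-\beta)m.$$

*If $m>0$, then $D$ has a unique positive root, and this root is the largest fraction of the highest price that a policy can earn on every path.*

**Proof:** Put $q_1=1$, $r_1=0$ and $\hat p_1=m$ in (4). The function $\beta f_T(1/\beta)$ is the perspective of a convex function, hence convex. For $m>0$, $D$ is continuous and strictly increasing, tends to $-m$ as $\beta\downarrow0$, and satisfies $D(1)\ge0$. Finally, some policy earns at least $\beta\hat p_{T+1}$ on every path exactly when $D(\beta)\le0$. ∎

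This root is the reciprocal of the competitive ratio of El-Yaniv et al. (2001), who also note that randomization does not improve that ratio. Part (ii) gives the corresponding fact for every $\beta$ and every history, and a little more.

**Corollary 2.** *The value (4) is unchanged if the trader may randomize, with regret averaged over the trader's randomness for each fixed price path. It is also unchanged if, in addition, the remaining sales may be any bounded amounts of either sign that sum to $q_t$, with the regret still defined by (1).*

**Proof:** The policy of part (i) is still available. Part (ii) uses only that the $z_k$ are bounded, sum to $u$, and are determined by $y_1,\dots,y_k$ together with randomness independent of the prices. ∎

## 4. Conclusion.

The closed-form solution of one-way trading under adjustable regret follows from one explicit policy and one explicit price distribution. The argument also explains the formula. The term $(1-u/n)^n$ is the largest product $\prod_k(1-z_k)$ over ways of dividing an inventory $u\le n$ into $n$ sales in $[0,1]$. The equal division that attains it has the same regret on every path of the fair bet when $c=0$, and no policy does better there on average. Whether a similar pair of policy and martingale solves the problem with limits on the amount sold per period is left open.
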